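# Many Readings, One Budget: The Exact Price of Discovery from an Incomplete Record

Claude

*Autonomous unpublished manuscript*

## Abstract

A record of valuable mathematics that lists a set $K$ is consistent with every larger account of value. For two such readings, the exchange-rate theorem of *Flood and Harvest* determines, up to an error term, what a deterministic generator can cover under a sublinear budget of trivia. It leaves many readings and randomization open. We strengthen it in three ways.

First, we find the deterministic frontier with no error term, for every family of readings, every budget, every round and every prefix. Second, we determine which exchange rates can hold together when countably many readings share one budget, assuming that relative densities exist. For nested readings with unrecorded parts $D_i$, rates $(\rho_i)$ are attainable exactly when $\sum_j\rho_{i_j}\le 1+\sum_j d(D_{i_j},D_{i_{j+1}})$ along every finite chain, where $d$ is relative density. Third, randomization beats the deterministic share $1/2$ of the first $M$ recorded points by round $\lambda M$ exactly when $\lambda>1/2$, but it cannot reach the known limit $1-1/e$ under any linear deadline. Securing a share $\beta$ by that round lowers the eventual share by at least $\beta^3/(6e\lambda)$, and this constant is sharp as $\beta\to0$.

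## 1 Introduction

A machine that writes checked proofs still has to decide which statements to prove. Its evidence is the literature, which does not say how much valuable mathematics it omits. Anonymous (2027), whose paper we call FH, make this difficulty precise. A record enumerates $K$, and the valuable set is either $K$ or a larger set $K'$. An output in $K'\setminus K$ is trivia under the first reading and a discovery under the second.

Suppose that $m_N$ of the first $N$ points of $K'$ are recorded, that $n_N$ are not, and that $g(T)$ trivia are allowed by round $T$. Theorem 4.1 of FH compares the deterministic coverage of these points with

$$\Phi_g(T,N)=m_N/2+\min\{g(T),n_N\}. \tag{1}$$

Its converse has error $\log_2m_N+3$. Its attainment has error $(1+g(\tau))/2$ and holds from the first round $\tau$ with $\tau-g(\tau)\ge m_N$. The bounds are thus of order $\sqrt N$ apart for a square-root budget, and of order $N$ apart for a linear one. Appendix I.3 of FH asks what happens with many nested readings, and what randomization changes. We answer the first question and give sharp-order answers to the finite-time form of the second.

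**The frontier needs no error term.** Every deterministic generator is dominated by one that fixes its excursions outside $K$ in advance, and the worst-case coverage of such a generator has an exact formula (Theorem 3.1). It follows that the $\sqrt N$ loss in FH is unavoidable, and that its optimal size is $\sqrt{m_N/8}$ to leading order (Corollary 3.2).

**Nested readings compete.** Exploring the smallest unrecorded region produces discoveries under every larger reading. Most of them, however, lie too far out to help those readings' early prefixes. Theorem 4.1 gives the exact Pareto region of this conflict. If the unrecorded regions differ in density by a factor of at most $\Gamma$, any number of readings can share the rate $(1+o(1))\ln\ln\Gamma/\ln\Gamma$, and this is optimal (Corollary 4.3).

**Randomization pays, and speed has a price.** From round $m_N$ on, a randomized generator replaces $m_N/2$ in (1) by $0.54\,m_N$ in expectation. Without deadlines the optimal share is $1-1/e\approx0.632$ (Cai et al., 2026), but at this deadline no generator guarantees more than $0.61$. A generator that attains $1-1/e$ eventually has, on some record, lower density zero under every linear deadline (Theorem 5.1).

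**What is new.** The race for recorded points is due to Kleinberg & Wei (2026), and interleaving it with budgeted sweeps is the method of FH. Our randomized generators answer an observation inside its own block, as in Cai et al. (2026), and use the water-filling potential of online matching. The exact frontier, the Pareto region and the trade-off between early and eventual coverage are new.

## 2 Readings, Records, and Budgets

**Readings.** The universe $U$ is countable and ordered in type $\omega$. Write $L[1..n]$ for the first $n$ points of $L$, or all of $L$ if it has fewer. Put $d(A,L)=\lim_n|A\cap L[1..n]|/n$ when the limit exists. As in Section 4 of FH, every statement is valid, so the verifier plays no role. The generator knows a family $\mathcal H$ of *readings* with an infinite least member $K$.

**Records.** An instance consists of a reading $H$ and a repetition-free sequence $w_1,w_2,\dots$ in $H$. In round $t$ the generator sees $w_t$ and outputs a point outside $\{w_1,\dots,w_t\}$. Its outputs by round $T$ form the set $O_T$, and $O=\bigcup_TO_T$. An output outside $H$ is *trivia*. The set $\mathcal E(K)$ of complete enumerations of $K$ consists of records that are legal under every reading.

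**Budgets.** A budget is an integer function $g$ with $g(0)=0$ and increments in $\{0,1\}$. The class $\mathcal G_g$ contains the deterministic generators with at most $g(T)$ trivial rounds among the first $T$, for all $T$ and all instances. A randomized generator *obeys* $g$ if it lies in $\mathcal G_g$ for each value of its seed. Records do not depend on the seed.

**Coverage.** For a reading $H$, let $m_N=|K\cap H[1..N]|$ and $n_N=N-m_N$. Then $H[1..N]$ is the disjoint union of $K[1..m_N]$ and $(H\setminus K)[1..n_N]$. Put

$$Q^H_{G,E}(T,N)=|O_T\cap H[1..N]|,\qquad W^H_G(T,N)=\min_{E\in\mathcal E(K)}Q^H_{G,E}(T,N),$$

the second for deterministic $G$.

## 3 The Exact Frontier

A *schedule* is a sequence $\varnothing=Z_0\subseteq Z_1\subseteq\cdots\subseteq U\setminus K$ that gains at most one point per round. It is *admissible* if $s(t):=|Z_t|\le g(t)$ for all $t$. The generator $G_Z$ outputs the point of $Z_t\setminus Z_{t-1}$ if there is one and it is unobserved. Otherwise it *races*, taking the least point of $K$ not yet observed or output. Define

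$$R_s(T,M)=\max_{0\le t\le T}\min\{t-s(t),\,M-t\},\qquad \Phi^H_Z(T,N)=R_s(T,m_N)+|Z_T\cap H[1..N]|.$$

**Theorem 3.1 (Exact frontier).** Fix any family of readings and any budget $g$.

(a) *(Converse.)* Every $G\in\mathcal G_g$ has an admissible schedule $Z$ with $W_G^H(T,N)\le\Phi_Z^H(T,N)$ for all $H,T,N$. Moreover, let $\xi\ge0$ be any nondecreasing unbounded function. There are an admissible $Z'$ and a single record $E\in\mathcal E(K)$ with $Q^H_{G,E}(T,N)\le\Phi^H_{Z'}(T,N)+\xi(m_N)$ for all $H,T,N$.

(b) *(Attainment.)* For every admissible $Z$, we have $G_Z\in\mathcal G_g$ and $W^H_{G_Z}(T,N)=\Phi^H_Z(T,N)$ for all $H,T,N$.

*Proof.* (a) Fix a set $Y$ of rounds. In rounds outside $Y$, reveal the least point of $K$ that is neither observed nor output. In rounds of $Y$, reveal the least unobserved point of $K$. This is a legal instance under $K$, so the schedule $Z_t=O_t\setminus K$ is admissible.

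Suppose $j=|O_T\cap K[1..M]|\ge1$. Let $t\le T$ be the round in which the last of these $j$ points is first output. Then $j\le t-s(t)$. That point was unused at each of the first $t$ observations. Hence every round up to $t$ outside $Y$ revealed a point of $K[1..M]$ that is never output. With $y=|Y\cap[1,t]|$, we get $j+t-y\le M$, and so $j\le R_s(T,M)+y$.

For the first claim take $Y=\varnothing$, and extend the first $T$ observations to a record in $\mathcal E(K)$. For the second, take $Y$ infinite and so sparse that, for each $M$, at most $\xi(M)$ of its rounds precede the $M$th round outside $Y$. The record is then complete, and $t-y<M$ gives $y\le\xi(M)$.

(b) At most $s(T)$ outputs leave $K$, and every reading contains $K$, so $G_Z\in\mathcal G_g$. On a record in $\mathcal E(K)$ we have $O_T\setminus K=Z_T$.

Fix $t\le T$. If some point of $K[1..M]$ is neither observed nor output after round $t$, then all $t-s(t)$ race outputs so far lie in $K[1..M]$. Otherwise at least $M-t$ points of $K[1..M]$ have been output, since only $t$ have been observed. Thus $W^H_{G_Z}\ge\Phi^H_Z$. The construction in (a), applied to $G_Z$, returns $Z$ and gives equality. □

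So any table of coverage demands, indexed by readings, rounds and prefixes, can be met deterministically exactly when it lies below some admissible $\Phi_Z$. The theorem also separates the best coverage at one pair $(T,N)$ from the best that a single generator can do at all pairs.

**Corollary 3.2 (One pair and all pairs).**

(a) For all $g,H,T,N$,
$$\max_{G\in\mathcal G_g}W_G^H(T,N)=\min\big\{T,\ \lfloor m_N/2\rfloor+\min\{g(T),n_N\}\big\}.$$

(b) Let $\mathcal H=\{K,K'\}$, let $m_N/N\to\alpha\in(0,1)$, and let $g(T)=\lfloor T^p\rfloor$ with $0<p<1$. Put $e_G(N)=\sup_{T\ge2N+2}\big(\Phi_g(T,N)-W_G^{K'}(T,N)\big)$. Then
$$\min_{G\in\mathcal G_g}\ \limsup_N\ e_G(N)/m_N^{\,p}=2^{-1-p}.$$

*Proof.* (a) The upper bound follows from $R_s(T,M)\le\min\{T-s(T),\lfloor M/2\rfloor\}$. For equality, let $b=\min\{g(T),n_N,(T-\lfloor m_N/2\rfloor)^+\}$. Schedule the first $b$ points of $H\setminus K$ in rounds $T-b+1,\dots,T$. This is admissible because $g$ grows by at most one per round. Now take $t=\min\{T,\lfloor m_N/2\rfloor\}$ in $R_s$.

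(b) If $s(t)\sim t^p$, the two terms defining $R_s$ cross at $t\sim M/2$, where they equal $(M-s(t))/2+O(1)$. Hence, for $T\ge M$,
$$R_s(T,M)=M/2-(1+o(1))\,2^{-1-p}M^p.$$
The schedule $Z_t=(K'\setminus K)[1..g(t)]$ therefore attains the stated value.

Conversely, suppose $e_G(N)=O(N^p)$, and let $Z$ dominate $G$ as in Theorem 3.1(a). For large $T$ take the least $N$ with $n_N=g(T)$. Then $N=O(T^p)$, so $T\ge2N+2$. Since $R_s\le m_N/2$, we get $s(T)\ge g(T)-e_G(N)$. Thus $s(T)\sim T^p$, and the displayed loss applies to $G$. □

## 4 The Exchange Rates

Let the readings other than $K$ be $K_i=K\cup D_i$ for $i$ in a countable set $I$, where the $D_i$ are distinct, infinite and disjoint from $K$. Let $g$ be unbounded. A generator *has rates* $\rho\in[0,1]^I$ on a record if, for each $i$,

$$\mathbb E\,|O_T\cap D_i[1..n]|\ \ge\ (\rho_i-o(1))\min\{g(T),n\}\qquad\text{as }\min\{g(T),n\}\to\infty.$$

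With a single $D_i$, FH show that the best rate is one.

### 4.1 The region

For finite $J\subseteq I$, the *cells* of $J$ are the classes into which membership in the sets $D_i$, $i\in J$, divides their union. We assume that $d(C,D_i)$ exists for every finite $J$, every cell $C$ of $J$ and every $i\in J$. For nested readings this says just that $d(D_i,D_j)$ exists whenever $D_i\subset D_j$. Density zero is allowed.

Let $\mathcal P$ be the set of $\rho\in[0,1]^I$ such that every finite $J$ has cell weights $x_C\ge0$ satisfying

$$\sum_Cx_C\le1,\qquad \sum_C\min\{x_C,\,d(C,D_i)\}\ge\rho_i\quad(i\in J). \tag{2}$$

**Theorem 4.1 (The Pareto region).**

(a) *(Converse.)* If a possibly randomized generator obeys $g$ and has rates $\rho$ on even one record in $\mathcal E(K)$, then $\rho\in\mathcal P$.

(b) *(Attainment.)* For every $\rho\in\mathcal P$, some $G\in\mathcal G_g$ has rates $\rho$ on all records in $\mathcal E(K)$. If $g(T)=o(T)$, then for each $i$, uniformly in $T\ge m_N/2$,
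$$W_G^{K_i}(T,N)\ \ge\ m_N/2+\rho_i\min\{g(T),n_N\}-o(N). \tag{3}$$

(c) *(Nested readings.)* Suppose the $D_i$ are linearly ordered by inclusion. Then $\rho\in[0,1]^I$ lies in $\mathcal P$ if and only if every finite chain $D_{i_1}\subset\dots\subset D_{i_r}$ satisfies
$$\sum_{j=1}^r\rho_{i_j}\ \le\ 1+\sum_{j=1}^{r-1}d(D_{i_j},D_{i_{j+1}}). \tag{4}$$

Part (c) uses a classical fact. A zero-one matrix with consecutive ones in each column is totally unimodular. A linear program with such a matrix, integer data and a finite optimum has integer primal and dual optima, also when the variables have integer bounds (Schrijver, 1986, Chapter 19).

**Lemma 4.2 (Interval covering).** Let $P_1,\dots,P_k$ be finite sets such that, for each point, the sets containing it have consecutive indices. Let $0\le q_i\le|P_i|$ be integers. The least size of a set $V$ with $|V\cap P_i|\ge q_i$ for all $i$ is
$$\max_{i_1<\dots<i_r}\Big(\sum_{j\le r}q_{i_j}-\sum_{j<r}|P_{i_j}\cap P_{i_{j+1}}|\Big).$$

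*Proof.* Relax the indicator of $V$ to $[0,1]$ and dualize. The least size equals the maximum, over integers $\mu_i\ge0$, of
$$\sum_i\mu_iq_i-\sum_p\Big(\sum_{i:\,p\in P_i}\mu_i-1\Big)^+.$$
List the indices in order, with $i$ repeated $\mu_i$ times. The entries whose sets contain $p$ are consecutive, so the term subtracted for $p$ counts the adjacent pairs of entries that both contain $p$. The objective therefore has the stated form, with repetitions allowed. Deleting a repeated entry $i$ changes it by $|P_i|-q_i\ge0$. □

*Proof of Theorem 4.1.* We use two translations between sets and weights, for a fixed finite $J$.

*From sets to weights.* Suppose random sets $V_b$ satisfy $\mathbb E|V_b|\le b+o(b)$ and $\mathbb E|V_b\cap D_i[1..b]|\ge\rho_ib-o(b)$ for $i\in J$. Put $x_C^b=\mathbb E|V_b\cap C|/b$. Then
$$\mathbb E|V_b\cap D_i[1..b]|\le\sum_C\min\{bx_C^b,\ |C\cap D_i[1..b]|\},$$
so every limit point of $x^b$ satisfies (2).

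*From weights to sets.* Given weights $x$ of total at most one, put $V_x(b)=\bigcup_CC[1..\lfloor x_Cb\rfloor]$. These sets increase with $b$ and have size at most $b$. Since $C\cap D_i[1..b]$ is an initial segment of $C$,
$$|V_x(b)\cap D_i[1..b]|=b\sum_C\min\{x_C,d(C,D_i)\}+o(b)\qquad(i\in J). \tag{5}$$

(a) Let $T_b$ be the first round with $g(T_b)=b$. Apply the first translation to $V_b=O_{T_b}\setminus K$, which has at most $b$ points by the budget under $K$.

(b) We need increasing sets $V(b)\subseteq\bigcup_iD_i$ with
$$|V(b)|\le b+o(b),\qquad |V(b)\cap D_i[1..b]|\ge\rho_ib-o(b)\quad(i\in I). \tag{6}$$
For finite $I$ they are given by (5). Appendix A constructs them for infinite $I$.

List their points in order of entry, continuing with other points of $\bigcup_iD_i$ if the list ends. The first $b$ entries miss only $o(b)$ points of $V(b)$. Let $Z_T$ consist of the first $g(T)$ entries. Taking $b=\min\{g(T),n\}$ in (6) shows that $G_Z$ has rates $\rho$. Theorem 3.1(b), with $t=\lfloor m_N/2\rfloor$ in $R_g$, gives (3).

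(c) Write a finite subfamily as $D_1\subset\dots\subset D_k$, and put $P_i=D_i[1..b]$. A point $p$ lies in $P_i$ exactly when $p\in D_i$ and $D_i$ has at most $b$ points up to and including $p$. The first condition holds on a final segment of indices and the second on an initial segment, so Lemma 4.2 applies.

For $i<j$, the set $D_i\cap P_j$ is an initial segment of $D_i$ of size at most $b$. Hence $|P_i\cap P_j|=d(D_i,D_j)b+o(b)$. Take $q_i=\lfloor\rho_ib\rfloor$. By the lemma, (4) holds for all chains in this subfamily if and only if sets of size at most $b+o(b)$ meet the demands $q_i$. Such sets give (2) by the first translation. Conversely, (2) gives such sets by (5), after adding $o(b)$ points. □

The race cannot compensate for a missing rate. Suppose that $g$ is sublinear, that each $D_i$ has positive lower density in $K_i$, and that some $G\in\mathcal G_g$ satisfies (3). Let $Z$ dominate $G$, and take the least $N$ with $n_N=b$. Then $N=O(b)$ and $T_b/b\to\infty$. Since $R_s\le m_N/2$, we get $|Z_{T_b}\cap D_i[1..b]|\ge\rho_ib-o(b)$, and so $\rho\in\mathcal P$. Thus $\mathcal P$ is also exactly the set of vectors for which (3) can hold.

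As an example, let $K$ be the odd numbers and let $D_1,D_2,D_3$ be the multiples of $8$, $4$ and $2$. Inside the unit cube the region is
$$\rho_1+\rho_2\le\tfrac32,\qquad\rho_2+\rho_3\le\tfrac32,\qquad\rho_1+\rho_3\le\tfrac54,\qquad\rho_1+\rho_2+\rho_3\le2.$$
The best common rate is $5/8$.

### 4.2 A common rate

If each $D_i$ in a nested family has density zero in the larger ones, (4) reduces to $\sum_i\rho_i\le1$. With densities bounded below, the number of readings stops mattering.

**Corollary 4.3 (Bounded spread).** Let $\Gamma>1$. Every countable nested family with $d(D_i,D_j)\ge1/\Gamma$ whenever $D_i\subset D_j$ admits the common rate
$$\rho(\Gamma)=\min_{k\ge1}\frac{1+k\,\Gamma^{-1/k}}{k+1}.$$
Some finite such family admits no larger common rate, even with randomization. As $\Gamma\to\infty$, we have $\rho(\Gamma)\sim\ln\ln\Gamma/\ln\Gamma$.

*Proof.* Along a chain of $k+1$ readings, the $k$ densities in (4) have product at least $1/\Gamma$. By the AM–GM inequality their sum is at least $k\Gamma^{-1/k}$. Equality holds for a chain whose consecutive densities all equal $\Gamma^{-1/k}$.

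Put $L=\ln\Gamma$. The choice $k=\lfloor L/\ln L\rfloor$ gives $\rho(\Gamma)\le(1+\ln L)/L$. For the lower bound fix $\varepsilon>0$. If $k\le(1+\varepsilon)L/\ln L$, the $k$th term is at least $1/(k+1)$. Otherwise it is at least $L^{-1/(1+\varepsilon)}/2$, which exceeds $(\ln L)/L$ for large $L$. □

## 5 The Randomized Clock

By Theorem 4.1, randomization does not improve the exchange rates. It does improve the race. Fix $\lambda>0$, and define the *early* and *eventual shares* of a run by

$$\beta=\liminf_M\frac{\mathbb E|O_{\lceil\lambda M\rceil}\cap K[1..M]|}{M},\qquad\gamma=\liminf_M\frac{\mathbb E|O\cap K[1..M]|}{M}.$$

Always $\beta\le\min\{\lambda,\gamma\}$. A generator *guarantees* $(\beta,\gamma)$ if the two expectations are at least $\beta M-o(M)$ and $\gamma M-o(M)$, uniformly over $\mathcal E(K)$. Put
$$\varphi(u)=\int_0^u\ln\frac1{1-x}\,dx=u+(1-u)\ln(1-u).$$

**Theorem 5.1 (The price of speed).**

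(a) *(Converse.)* Every randomized generator has a record in $\mathcal E(K)$ on which, for all $\lambda>0$,
$$\gamma\ \le\ 1-e^{\beta-1}\,\frac{1+\lambda(1-\beta/\lambda)^{\lambda+1}}{1+\lambda}\ \le\ 1-\frac1e-\frac{\beta^3}{6e\lambda}. \tag{7}$$

(b) *(Attainment.)* Let $0<\beta<\min\{1,\lambda\}$ and
$$\gamma=1-\exp\Big(-1+\frac{\beta\,\varphi(\beta)}{\lambda(1-\beta)}\Big).$$
If $\beta\le\gamma$, then some randomized generator with all outputs in $K$ guarantees $(\beta,\gamma)$.

(c) *(Sharpness.)* For fixed $\lambda$ and $\beta\to0$, some such generator guarantees $(\beta,\gamma)$ with
$$\gamma=1-\frac1e-(1+O(\beta))\frac{\beta^3}{6e\lambda}.$$

Appendices B and C give the proof. The eventual optimum requires spreading probability evenly over the points that the record may reveal next. A deadline forces extra probability onto early points, and the record can then reveal the neglected ones first.

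Now let $\mathcal H=\{K,K'\}$ with $K'\setminus K$ infinite and $\liminf m_N/N>0$, and let $g$ be sublinear. Define $c(\lambda)$ as the supremum of the numbers $c$ for which some randomized generator obeying $g$ satisfies
$$\mathbb E\,Q^{K'}_{G,E}(T,N)\ \ge\ c\,m_N+\min\{g(T),n_N\}-o(N), \tag{8}$$
uniformly over $E\in\mathcal E(K)$ and $T\ge\lambda m_N$.

**Corollary 5.2 (Past one half).** For $\lambda\le1/2$ we have $c(\lambda)=\lambda$. For $\lambda>1/2$ we have $1/2<c(\lambda)<1-1/e$. Moreover,
$$0.54\le c(1)\le0.61,\qquad c(\lambda)=1-1/e-\Theta(1/\lambda)\quad(\lambda\to\infty).$$

*Proof. Lower bounds.* Simulate a generator with outputs in $K$ that guarantees early share $\beta$. Override its output whenever the schedule $Z_t=(K'\setminus K)[1..g(t)]$ supplies a new unobserved point. The result obeys $g$ and loses $o(m_N)$ recorded points by round $\lceil\lambda m_N\rceil$. So $c(\lambda)\ge\beta$.

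Pure racing gives $\beta=\min\{\lambda,1/2\}$ by Theorem 3.1. Since $\varphi(1/2)=(1-\ln2)/2$, the condition $\beta\le\gamma$ of Theorem 5.1(b) is strict at $\beta=1/2$ when $\lambda>1/2$. It therefore holds for some larger $\beta$. It also holds at $\lambda=1$, $\beta=0.54$. Finally, $\beta\varphi(\beta)/(1-\beta)<1/2$ for $\beta\le1-1/e$, so it holds at $\beta=1-e^{-1+1/(2\lambda)}$ for $\lambda\ge1$.

*Upper bounds.* Unrecorded points contribute at most $\min\{g(T),n_N\}$ to (8). So the early share is at least $c$ on every record, and $c\le\lambda$. Since $\beta\le\gamma$, (7) gives $c\le1-1/e-c^3/(6e\lambda)$. At $\lambda=1$ its first inequality gives $2ue^u\ge1+u^2$ for $u=1-\beta$, which fails for $0\le u\le0.39$. □

The same override works with the schedule of Theorem 4.1(b). Thus, in expectation and for $T\ge\lambda m_N$, the term $m_N/2$ in (3) can be replaced by $\beta m_N$, for every $\rho\in\mathcal P$ and every $\beta$ allowed by Theorem 5.1(b).

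## 6 Related Work

**Generation and density.** Kleinberg & Mullainathan (2024) introduced generation in the limit. Kleinberg & Wei (2025; 2026) introduced density guarantees and proved the deterministic optimum $1/2$. Cai et al. (2026) proved the randomized optimum $1-1/e$ for every countable collection, without deadlines. Our attainment results concern a known recorded set, as in FH. Our converse (7) already holds for a single known language.

**Trivia, errors and time.** The eventual-coverage dichotomy between finite and infinite trivia appears in X. Li et al. (2026), and FH give its finite-time form. Strauss et al. (2026) and Panigrahi et al. (2026) allow infinitely many errors. Ganju et al. (2026) obtain density $1/2$ under superlinear deadlines with sparse errors. They rule out linear deadlines at a vanishing error rate using an infinite chain of languages, so their obstruction is uncertainty about the target. J. Li et al. (2026) characterize finite-horizon mistake counts, and Li & Zhang (2026) find an exact frontier between mistakes and convergence times on a staircase family. Neither result measures coverage.

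**Online matching.** The constant $1-1/e$ and the triangular hard instance come from Karp et al. (1990). Water-filling and its exponential potential go back to Kalyanasundaram & Pruhs (2000) and Mehta et al. (2007). We add a deadline for every prefix and compute what it costs.

## 7 Conclusion

On a shared record, the deterministic frontier is exactly the family of schedule profiles (Theorem 3.1). Nested readings divide one budget according to the chain inequalities (4), with or without randomization (Theorem 4.1). Randomization raises the recorded term as soon as the deadline exceeds half the prefix, and early coverage is paid for in eventual coverage (Theorem 5.1). We have not determined $c(\lambda)$ exactly for $\lambda>1/2$. For readings without relative densities, Theorem 3.1 still applies, but we have no closed form for the rates.

## References

Anonymous. Flood and harvest: The provable necessity of trivia for generating valuable mathematics. Submission to ICLR, 2027.

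Z. Cai, S. Li, Y. Shen, K. Wang, and P. Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.

A. Ganju, T. McVoy, S. Dughmi, and S.-H. Teng. A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302, 2026.

B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233, 2000.

R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

J. Kleinberg and F. Wei. Density measures for language generation. *FOCS*, 2025.

J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. *STOC*, 2026.

J. Li, V. Raman, and A. Tewari. No-regret language generation. arXiv:2610.23641, 2026.

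S. Li and P. Zhang. GenLimitLib: A formal library for language generation in the limit and AI-assisted mathematical research. arXiv:2609.36663, 2026.

X. Li, A. Han, D. Shi, Z. Gao, J. Jiang, and J. Gao. Flood and harvest: The provable necessity of trivia for generating valuable mathematics via the lens of language generation in the limit. arXiv:2606.14688, 2026.

A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

D. Panigrahi, F. Wei, and I. Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

I. Strauss, A. Butoi, and R. Cotterell. Generating in the limit with infinitely many hallucinations. arXiv:2606.28354, 2026.

## A Countably Many Readings

We construct the sets (6) for infinite $I$. An abrupt switch between solutions for finite subfamilies could waste a constant fraction of the budget, so we move between them in small steps.

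Exhaust $I$ by finite sets $J_1\subset J_2\subset\cdots$, and choose weights $x^k$ satisfying (2) for $J_k$. We may take $x^k_C=0$ unless $d(C,D_i)>0$ for some $i\in J_k$. For such $C$ and $i$, each cell $C'\subseteq C$ of $J_{k+1}$ has density $d(C',D_i)/d(C,D_i)$ in $C$. Split $x_C^k$ in these proportions, and give all other cells of $J_{k+1}$ weight zero. Call the result $\tilde x^k$.

The sets $V_{x^k}(b)$ and $V_{\tilde x^k}(b)$ differ in $o(b)$ points. By (5), $\tilde x^k$ satisfies the inequalities of (2) for $i\in J_k$. By concavity, so does every point of the segment from $\tilde x^k$ to $x^{k+1}$. Divide this segment into $k$ equal steps. The sets at consecutive division points differ in at most $2b/k+o(b)$ points.

Concatenating over $k$ gives increasing set functions $V^1,V^2,\dots$ with $|V^l(b)|\le b$. We can choose numbers $\varepsilon_l\to0$, finite sets $I_l\uparrow I$ and positive integers $b_l\ge l\,b_{l-1}$ such that, for all $b\ge b_l$,
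$$|V^{l-1}(b)\setminus V^l(b)|\le\varepsilon_lb,\qquad|V^l(b)\cap D_i[1..b]|\ge(\rho_i-\varepsilon_l)b\quad(i\in I_l).$$
Put $V(b)=\varnothing$ for $b<b_1$, and
$$V(b)=V^l(b)\cup\bigcup_{p<l}V^p(b_{p+1})\qquad(b_l\le b<b_{l+1}).$$
These sets increase with $b$ and satisfy the second condition of (6). Their size is at most $b+\varepsilon_lb_l+\sum_{p<l}b_p\le(1+\varepsilon_l+2/l)b$, which is the first. □

## B The Randomized Clock: Converse

**The record.** Identify $K$ with the positive integers. The probability $y_n(x)=\Pr[x\in O_n]$ depends only on the first $n$ observations. Let $M_0=0$ and $M_k=k!$ for $k\ge1$. For $M_{k-1}\le n<M_k$, let $w_{n+1}$ minimize $y_n$ among the unobserved points of $[1..M_k]$. This defines a complete record that does not depend on the seed.

Put $h_n=y_n(w_{n+1})=\Pr[w_{n+1}\in O]$ and $\Sigma_n=h_0+\dots+h_{n-1}$. Fix a stage, and write $M=M_k$. Then $\Sigma_M=\mathbb E|O\cap[1..M]|$, and $h_n$ is nondecreasing within the stage.

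**The inequalities.** For $M_{k-1}\le n<M$ and $0\le L\le M$,
$$\begin{aligned}n\ \ge\ \sum_{x\le M}y_n(x)&=\Sigma_n+(M-n)h_n+\sum_{x\le M\text{ unobserved}}(y_n(x)-h_n)\\&\ge\Sigma_n+(M-n)h_n+\sum_{x\le L}(y_n(x)-h_n)-M_{k-1}.\end{aligned}$$
The last step holds because $y_n(x)-h_n$ is nonnegative at unobserved points, nonpositive at points revealed in this stage, and at most one at points revealed earlier.

Use $L=0$ and, when $n\le\lambda M$, also $L=\lfloor n/\lambda\rfloor$. In the second case $\lceil\lambda L\rceil\le n$, so $\sum_{x\le L}y_n(x)\ge\beta L-o(M)$ uniformly in $n$. This remains true if $\beta$ is decreased, so by continuity we may assume $\beta<\lambda$. Put $r=1-\beta/\lambda$ and $\kappa=1+1/\lambda$.

Interpolate the values $\Sigma_n/M$ linearly at the points $n/M$. Along a subsequence of stages these functions converge uniformly to a function $\sigma$, and their derivatives converge weak-\*. The inequalities above are linear, so almost everywhere
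$$\sigma+(1-x)\sigma'\le x\quad\text{on }(0,1),\qquad\sigma+(1-\kappa x)\sigma'\le rx\quad\text{on }(0,1/\kappa).$$
Here we used $1/\kappa<\min\{1,\lambda\}$. Also $\sigma(0)=0$, $0\le\sigma'\le1$ and $\gamma\le\sigma(1)$.

**Integration.** Define $x_1\le x_2<1$ by $1-\kappa x_1=r^{\lambda+1}$ and $1-x_2=(1-x_1)e^{\beta-1}$. On $[0,x_1]$, equality in the second inequality holds for the function $\sigma_*$ with
$$\sigma_*(0)=0,\qquad\sigma_*'(x)=\lambda r\big((1-\kappa x)^{-1/(\lambda+1)}-1\big).$$
We have $\sigma_*'(x_1)=\beta$, and hence $\sigma_*(x_1)=x_1-\beta(1-x_1)$. Continue it on $[x_1,x_2]$ by
$$\sigma_*(x)=x-(1-x)\Big(\beta+\ln\frac{1-x_1}{1-x}\Big),$$
which gives equality in the first inequality.

The function $(\sigma-\sigma_*)(1-\kappa x)^{-1/\kappa}$ is nonincreasing on $[0,x_1]$, and $(\sigma-\sigma_*)/(1-x)$ is nonincreasing on $[x_1,x_2]$. Thus $\sigma(x_2)\le\sigma_*(x_2)=2x_2-1$, and so $\sigma(1)\le x_2$. Since $1-x_1=(1+\lambda r^{\lambda+1})/(1+\lambda)$, this is the first inequality of (7).

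**The cubic bound.** Write the middle expression of (7) as $1-F(\beta)/e$. Then $F(0)=1$, $F'(0)=0$ and
$$(e^{-\beta}F')'=(\beta/\lambda)\,r^{\lambda-1}.$$
We have $r^{\lambda-1}\ge e^{-\beta}$. This is clear for $\lambda\le1$. For $\lambda>1$ it follows from $\ln r\ge-\beta/(\lambda-\beta)$ and $\beta\le1$. Integrating gives $F'(\beta)\ge\beta^2/(2\lambda)$, and so $F(\beta)\ge1+\beta^3/(6\lambda)$. This proves Theorem 5.1(a). □

## C The Randomized Clock: Attainment

### C.1 Pouring rules

Divide $K$ into consecutive blocks $B_j$ of size $j^2$, and put $L_k=|B_1|+\dots+|B_k|$. Time is now continuous. During $(t-1,t]$, the block containing $w_t$ is *attacked*. Let $z_j$ be the time for which block $j$ has been attacked so far, and let $A_j=|B_j|-z_j$.

A *pouring rule* distributes fluid among the blocks at total rate at most one. It is deterministic and uses only $w_1,\dots,w_t$ during $(t-1,t]$. Block $j$ has a continuous nondecreasing *level* $y_j\in[0,1]$, initially zero, and has received $q_j=\int A_j\,dy_j$ units of fluid.

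**Lemma C.1 (Rounding).** Every pouring rule yields a randomized generator with all outputs in $K$ such that, for all $T$ and $k$ and all records in $\mathcal E(K)$,
$$\mathbb E|O_T\cap K[1..L_k]|\ge\sum_{j\le k}q_j(T)-O(k^2\log(k+1)),$$
with an absolute constant.

*Proof.* Put $\pi_{t,j}=A_j(t)\big(y_j(t)-y_j(t-1)\big)$. During round $t$ we have $A_j(t)\le A_j\le A_j(t)+1$. Hence $\sum_j\pi_{t,j}\le1$ and $\sum_{t\le T}\pi_{t,j}\ge q_j(T)-1$.

Call a point *free* if it is unobserved and has not been picked. In round $t$, independently of the past, request block $j$ with probability $\pi_{t,j}$. Pick and output a uniformly random free point of that block. The request *fails* if there is none. If no point is picked, or if the record has left $K$, output any unobserved point of $K$ without marking it as picked.

Fix a record and a block of size $n$, and drop the index $j$. The law of the free set is invariant under permutations of the unobserved points of the block, because observations and requests both preserve this property. Let $F$ be the number of free points, and put $f=A(1-y)$ and $X=F-f$. Initially $X=0$. Each round has two steps.

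* *Observation.* Suppose $w_t$ is one of the $A$ unobserved points of the block. Given $F$, it is free with probability $F/A$, while $f$ is multiplied by $1-1/A$. So $X$ becomes $(1-1/A)X$ plus centered noise of variance at most $1/4$.
* *Request.* Now $f$ drops by $\pi_t$ and stays nonnegative. If $F\ge1$, then $X$ gains centered noise of variance at most $\pi_t$. If $F=0$, then $X=-f$ increases by $\pi_t$, and $|X|$ does not increase.

Since $\sum_t\pi_t\le n$, we have $\mathbb EX^2\le5n/4$ throughout. The expected increase of $X$ in a request step equals the probability of a failed request. So the expected number of failures by round $T$ is
$$\mathbb EX_T+\sum_{t\le T:\ w_t\in B}\frac{\mathbb EX_{t-1}}{A(t-1)}\ \le\ \sqrt{5n/4}\,(2+\ln n).$$
Successful requests output distinct points. Summing over $n=j^2$ for $j\le k$ proves the lemma. □

Both this error and $|B_{k+1}|$ are $o(L_k)$. It therefore suffices to prove the guarantees for the fluid at $M=L_k$. Below, quantities without a block index are sums over $j\le k$.

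We use the potential $\Psi_j=q_j+A_j(1-e^{y_j-1})$. It starts at $(1-1/e)|B_j|$, equals $q_j$ once the block is fully observed, and satisfies
$$d\Psi_j=(dq_j-dz_j)(1-e^{y_j-1}). \tag{9}$$
Each rule below pours at rate at least some $r>0$ into an attacked block of level below one. So, until the level reaches one,
$$dy_j\ge r\,dz_j/A_j,\qquad y_j\ge r\ln(|B_j|/A_j). \tag{10}$$
In particular $A_j$ stays positive until then.

### C.2 Proof of Theorem 5.1(b)

Put
$$r=1-\frac\beta\lambda,\qquad\theta=\ln\frac1{1-\beta}+\frac{\beta\varphi(\beta)}{\lambda(1-\beta)}.$$
Then $\gamma=1-(1-\beta)e^{\theta-1}$, and the hypothesis $\beta\le\gamma$ says that $\theta\le1$.

**The rule.** The *front* $f$ is the first block of level below $\theta$. When block $j$ is attacked, pour as follows.

1. If $y_j=1$, pour at rate one into the front.
2. If $y_j<1$ and $j<f$, pour at rate one into $j$.
3. Otherwise pour at rate $r$ into $j$ and at rate $1-r$ into the front.

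Only finitely many switches occur in bounded time, since raising an unattacked block to level $\theta$ takes at least $\theta$ units of fluid.

Let $t_0$ be the time at which the front passes block $k$. Before $t_0$, the first $k$ blocks receive fluid at rate at least $1-r$, and at rate one whenever one of them is attacked. So $t_0$ is finite and $q(t_0)\ge z(t_0)$.

**One block.** Consider the moment when block $j$ reaches level $\theta$, and let $u=z_j/|B_j|$. Integration by parts and (10) give
$$q_j=A_jy_j+\int y_j\,dz_j\ge|B_j|P(u),\qquad P(u)=\theta(1-u)+r\varphi(u).$$
The function $P$ is convex, with $P(\beta)=\beta$ and $P'(\beta)=-\nu$, where $\nu=\theta+r\ln(1-\beta)>0$. Its tangent at $\beta$ gives
$$q_j+\nu z_j\ge(1+\nu)\beta|B_j|. \tag{11}$$
This remains true at all later times.

**The early share.** If $t_0\ge\lambda M$, then $q(\lambda M)\ge(1-r)\lambda M=\beta M$. Otherwise, sum (11) at time $t_0$ and use $q\ge z$ to get $q(t_0)\ge\beta M$.

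**The eventual share.** Put $v=e^{\theta-1}/(1+\nu)\le1$ and $\Lambda_j=\Psi_j-(1-v)(q_j-z_j)$. When block $j$ reaches level $\theta$, (11) gives
$$\Lambda_j=(1-e^{\theta-1})|B_j|+v(q_j+\nu z_j)\ge\gamma|B_j|.$$
Afterwards the block is never the front, so $dq_j\le dz_j$. By (9),
$$d\Lambda_j=(dz_j-dq_j)(e^{y_j-1}-v)\ge0.$$
At time $t_0$ we therefore have $\Psi=\Lambda+(1-v)(q-z)\ge\gamma M$. After $t_0$, each block $j\le k$ has $dq_j=dz_j$ or $y_j=1$, so $\Psi$ is constant. Eventually $\Psi=q$. □

### C.3 Proof of Theorem 5.1(c)

The sharp constant needs a front that advances only as fast as the deadline requires. Fix $0<\theta<\min\{1,\lambda\}$, and put
$$r=1-\theta/\lambda,\qquad\beta=r(1-e^{-\theta/r})\le\theta.$$
For fixed $\lambda$ we have $\beta=\theta+O(\theta^2)$, and every small $\beta$ arises in this way.

**The rule.** A timer starts at zero and runs at unit speed unless paused. The *window* of block $f$ consists of the timer values in $[\lambda L_{f-1},\lambda L_f)$. During that window, let $\tau\in(0,1]$ be the fraction of it that remains, and put
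$$a=\frac{(\theta-y_f)^+}{\tau},\qquad p=\frac{A_f}{|B_f|}\,a.$$
When block $j$ is attacked, act as follows.

1. If $j<f$ and $y_j<1$, pause the timer and pour at rate one into $j$.
2. Otherwise let the timer run. Pour at rate $p/\lambda$ into $f$ and, if $y_j<1$, at rate $1-p/\lambda$ into $j$.

The pouring at rate $p/\lambda$ alone keeps $a$ constant, and any further pouring into $f$ can only lower $a$. So $a$ and $p$ are nonincreasing within a window, and $p\le a\le\theta$. Hence (10) holds, and $y_f\ge\theta$ when the window closes. Every window does close, because the earlier blocks can absorb only finitely much fluid.

**The early share.** When the window of block $j$ closes, (10) gives
$$q_j\ge|B_j|\int_0^\theta e^{-y/r}\,dy=\beta|B_j|.$$
Let $\ell$ be the total time paused by time $\lambda M$. The blocks whose windows have closed by then are among the first $k$, and have total size at least $M-\ell/\lambda-|B_k|$. The pauses gave them a further $\ell$ units after their windows closed. Since $\beta<\lambda$,
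$$q(\lambda M)\ge\beta(M-\ell/\lambda-|B_k|)+\ell\ge\beta M-|B_k|.$$

**The eventual share.** By (9), $\Psi$ is constant during pauses and after window $k$ closes. At other times, let $h$ be the level of the attacked block if its index is at most $k$, and let $h=1$ otherwise. Then (9) gives
$$-e\lambda\,\dot\Psi=p\,(e^{y_f}-e^h).$$
Put $\Delta=(\theta-h)^+$. If $p>0$, then $y_f=\theta-\tau a$, so
$$e^{y_f}-e^h=(e^\theta-e^h)-(e^\theta-e^{y_f})\le e^\theta\Delta-\tau a.$$
Using $p\le a$, we obtain
$$-e\lambda\,\dot\Psi\ \le\ pe^\theta\Delta-\tau p^2\ \le\ \tfrac12e^{2\theta}\Delta^2+(\tfrac12-\tau)p^2.$$

Within a window, $\tau$ falls uniformly from one to zero as the timer runs, and $p$ is nonincreasing. Pairing $\tau$ with $1-\tau$ shows that the last term has nonpositive integral. By (10), $dz_j\le|B_j|\,dy_j/r$ while $y_j<1$, so
$$\int\Delta^2\,dt\le\sum_{j\le k}\frac{|B_j|}{r}\int_0^\theta(\theta-y)^2\,dy=\frac{\theta^3M}{3r}.$$
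The final value of $q=\Psi$ is therefore at least
$$\Big(1-\frac1e-\frac{e^{2\theta}\theta^3}{6e\lambda r}\Big)M=\Big(1-\frac1e-(1+O(\beta))\frac{\beta^3}{6e\lambda}\Big)M.$$
Lemma C.1 completes the proof. □
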